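# Optimal Communication Complexity under Third-Order Heterogeneity in Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $M$ machines minimize the average of non-convex objectives on $\mathbb R^d$, and each makes $K$ exact oracle calls between communication rounds. If their Hessians differ by at most $\tau$ and $K$ is large, order $\Delta\tau/\epsilon$ rounds is known to be optimal for zero-respecting algorithms. We ask what is gained when the third derivatives are close as well. In high dimension nothing is gained, even if the objectives differ only by quadratics. Once the total oracle budget exceeds the dimension, the savings are polynomial in both $M$ and $K$. For quadratic differences, $\Delta\tau/\epsilon$ is replaced by

$$\min\Big\{\frac{\Delta\tau}{\epsilon},\ \Big(\frac{d}{MK}\Big)^{1/3}\Big(\frac{\Delta\tau}{\epsilon}\Big)^{2/3},\ \frac dK\Big\}.$$

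We give an algorithm for every level of third-order heterogeneity. Under an explicit condition on the dimension, we prove a lower bound for all randomized algorithms that matches it up to one logarithmic factor.

## 1 Introduction

Let machine $m\in[M]$ hold an $L$-smooth, possibly non-convex function $F_m$. The machines seek an $\epsilon$-stationary point, meaning $\|\nabla F(x)\|^2\le\epsilon$, of

$$F(x):=\frac1M\sum_{m=1}^M F_m(x),\qquad x\in\mathbb R^d, \tag{1.1}$$

where $F(0)-\inf F\le\Delta$. They work under *intermittent communication* (IC) [2]: there are $R$ rounds, with $K$ oracle calls per machine in each.

Patel et al. [1] study this problem under first-order heterogeneity, which compares gradients, and second-order heterogeneity $\tau$, which compares Hessians. With exact oracles, their method CE-LGD needs order $\Delta\tau/\epsilon+\Delta L/(K\epsilon)$ rounds, and they prove a matching lower bound for zero-respecting algorithms. Other methods attain the same rate [3, 4, 5]. This rate does not depend on $M$, and it stops improving at $K=L/\tau$. Indeed, one machine does all the local work in CE-LGD, and the others are almost idle.

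The next assumption in this sequence is *third-order heterogeneity*: the differences $\nabla^2F_m-\nabla^2F$ are $\rho$-Lipschitz. The constant $\rho$ can be tiny even when every Hessian changes quickly. For example, $\rho=0$ for least-squares losses with a shared non-convex regularizer. In serial optimization, a bound on third derivatives improves the dimension-free complexity from $\epsilon^{-1}$ to $\epsilon^{-7/8}$ in our normalization [6, 7, 8]. This leads to our question.

*Does third-order similarity save communication, and can the idle machines help to exploit it?*

| Method (Reference) | Communication complexity, with $\nu:=d/(MK)$ |
|---|---|
| CE-LGD, and lower bound for unrestricted $\rho$ [1] | $\frac{\Delta\tau}{\epsilon}$ |
| Exact lazy Hessians† [9, 10] | $\frac dK+\frac{\Delta\sqrt{\rho(1+d/K)}}{\epsilon^{3/4}}$ |
| **Algorithm 1 and lower bound, $\rho=0$** | $\min\big\{\frac{\Delta\tau}{\epsilon},R_1\big\}$, where $R_1=\min\big\{\nu^{1/3}\big(\frac{\Delta\tau}{\epsilon}\big)^{2/3},\frac dK\big\}$ |
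| **Algorithm 1 and lower bound, any $\rho$** | $\min\big\{\frac{\Delta\tau}{\epsilon},R_1+R_2+\frac{\Delta\sqrt\rho}{\epsilon^{3/4}}\big\}$, where $R_2=\min\big\{\frac{\Delta(\nu\rho\tau)^{1/3}}{\epsilon^{5/6}},\frac{\Delta\sqrt{\rho d/K}}{M^{1/4}\epsilon^{3/4}}\big\}$ |

Table 1: Rounds needed with exact oracles. We omit the common term $\Delta L/(K\epsilon)$ and one logarithm in our upper bound. Theorem 3.2 gives the conditions for the lower bound. †Our translation of these techniques to the IC setting, namely Algorithm 1 with every Hessian computed in full.

Our contributions are the following.

- **There is no dimension-free gain.** We prove that $\Delta\tau/\epsilon$ rounds are necessary even when the machines differ by quadratics, so that heterogeneity of every order above two vanishes. The bound holds for all randomized algorithms.
- **The idle machines can help.** We give an algorithm in which they jointly estimate the average Hessian, each supplying a few columns. For $\rho=0$, the savings begin once $MKR$ exceeds $d$ by a logarithmic factor. This can happen long before any machine could read its own Hessian.
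- **The resulting rates are optimal.** One family of hard instances matches every term in Table 1.

**Notation.** Norms are Euclidean or operator norms, and $[n]=\{1,\dots,n\}$. The symbols $\preceq,\succeq$ hide numerical constants. The letters $c,C$ denote positive numerical constants that may change between occurrences.

## 2 The Setting and the Second-Order Baseline

**Definition 1.** The class $\mathcal F^3_{M,d}(L,\Delta,\tau,\rho)$ consists of the tuples of $C^2$ functions $F_1,\dots,F_M$ on $\mathbb R^d$ such that $\|\nabla^2F_m\|\le L$, $F(0)-\inf F\le\Delta$, and $D_m:=\nabla^2F_m-\nabla^2F$ satisfies

$$\|D_m(x)\|\le\tau,\qquad\|D_m(x)-D_m(x')\|\le\rho\|x-x'\|\qquad\text{for all }m,x,x'.$$

We assume $M\ge2$ and $0<\tau\le2L$. We do not assume that $\nabla^2F$ is Lipschitz.

**Definition 2.** An oracle call $(x,\xi)$ on machine $m$ returns $F_m(x)$, $\nabla F_m(x)$ and $\nabla^2F_m(x)\xi$.

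This is the exact version of the Hessian-vector product oracle in [1, Appendix E]. Our lower bounds therefore also hold for gradient oracles.

**Definition 3.** In each round of an IC algorithm, each machine makes at most $K$ calls. A call may depend on a shared random seed, on all calls and answers from earlier rounds, and on that machine's earlier answers in the current round. The output is any function of the seed and the whole transcript.

As in [1], we count rounds and do not limit message sizes. Unlike [1], we allow algorithms that are not zero-respecting.

The lower bound of [1] assigns alternate links of the chain of Carmon et al. [17] to two groups of machines. The difference between the groups then contains all the nonlinearity of the chain, and $\rho$ is of order $\tau^2/\sqrt\epsilon$. That instance leaves our question open for smaller $\rho$.

## 3 The Algorithm and Its Min-max Optimality

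Let $\nu=d/(MK)$, and define

$$\lambda_1=\min\Big\{\Big(\frac{\nu\tau^2\epsilon}{\Delta}\Big)^{1/3},\frac{\nu M\epsilon}{\Delta}\Big\},\quad
\lambda_2=\min\Big\{(\nu\rho\tau\sqrt\epsilon)^{1/3},(\nu\rho\sqrt{M\epsilon})^{1/2}\Big\},\quad
\lambda_3=(\rho\sqrt\epsilon)^{1/2}.$$

The *effective heterogeneity* and the corresponding number of rounds are

$$\tau_\star:=\min\big\{\tau,\max\{\lambda_1,\lambda_2,\lambda_3\}\big\},\qquad R_\star:=\Delta\tau_\star/\epsilon.$$

Up to constants, $R_\star$ is the last row of Table 1. With $s(\lambda):=\min\{\sqrt M,\tau/\lambda\}$, the definitions give

$$\lambda\ge\lambda_1\iff \nu s(\lambda)^2\le\frac{\Delta\lambda}{\epsilon},\qquad
\lambda\ge\lambda_2\iff\nu\rho\sqrt\epsilon\,s(\lambda)\le\lambda^2. \tag{3.1}$$

Both equivalences remain true with the inequalities reversed.

The algorithm uses a *column sketch*. Suppose machine $m$ can multiply vectors by a matrix $A_m$. For $b<M$, draw independent uniform indices $m(k,l)\in[M]$ and set

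$$\mathrm{Sk}_b(A_m):=\frac1b\sum_{k=1}^d\sum_{l=1}^bA_{m(k,l)}e_ke_k^\top .$$

For $b\ge M$, let $\mathrm{Sk}_b(A_m)$ be the exact average. Each machine computes about $bd/M$ columns or fewer. Any part common to all the $A_m$ is reproduced exactly, so the error depends only on their heterogeneity.

**Algorithm 1** (Local descent with a jointly tracked Hessian)

**Input:** $\lambda,\eta$, and integers $N,Q,P,S,b_0,b_1$. Set $x_0=0$. For $i=0,\dots,N-1$:

1. If $\lambda<\tau$ and $P$ divides $i$, **all machines** update the Hessian estimate:
   - if $PS$ divides $i$, set $H\leftarrow\mathrm{Sk}_{b_0}(\nabla^2F_m(x_i))$;
   - otherwise, set $H\leftarrow H+\mathrm{Sk}_{b_1}(\nabla^2F_m(x_i)-\nabla^2F_m(\bar x))$;
   - then move the anchor, $\bar x\leftarrow x_i$.
2. **Communicate** gradients to obtain $\nabla F(x_i)$.
3. **On machine 1**, set $y\leftarrow x_i$ and repeat $Q$ times:
   - compute $g=\nabla F(x_i)+\nabla F_1(y)-\nabla F_1(x_i)+(H-\nabla^2F_1(\bar x))(y-x_i)$, omitting the last term if $\lambda\ge\tau$;
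   - if $\|g\|\le\frac34\sqrt\epsilon$, **return** $y$;
   - set $y\leftarrow y-\eta g/\|g\|$.
4. **Communicate** $x_{i+1}=y$.

If the loop ends without returning, output $0$.

The last term in $g$ corrects the curvature of machine 1, which then behaves as if its second-order heterogeneity were of order $\lambda$. The parameter $\lambda$ balances the rounds spent descending against those spent maintaining $H$.

The ingredients have precedents. Hessian-corrected control variates appear in [12, 13], and Chayti et al. [10] use them with an auxiliary function under a closely related similarity assumption. Reusing a Hessian is the lazy strategy of [9]; see [11] for sharper serial trade-offs when $\nabla^2F$ itself is Lipschitz. Step 1 is the SPIDER recursion [15], applied to Hessians as in [14]. Splitting coordinates among workers so that their common part causes no error is the idea behind permutation compressors [16].

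**Theorem 3.1.** *Let $\delta\in(0,1)$, $\lambda=\tau_\star+L/K$, $N=\lfloor20\Delta\lambda/\epsilon\rfloor+1$ and $\iota=\lceil\log((2d+M)N/\delta)\rceil$. Run Algorithm 1 with*

$$Q=\Big\lceil\frac L\lambda\Big\rceil,\quad\eta=\frac{\sqrt\epsilon}{8\lambda Q},\quad P=\min\Big\{N,\Big\lfloor\frac{8\lambda^2}{\rho\sqrt\epsilon}\Big\rfloor\Big\},\quad S=\lceil s(\lambda)\rceil,\quad b_0=5\iota S^2,\quad b_1=5\iota S,$$

*where $P=N$ if $\rho=0$. On every problem in $\mathcal F^3_{M,d}(L,\Delta,\tau,\rho)$, with probability at least $1-\delta$, it returns an $\epsilon$-stationary point within*

$$R\preceq\iota\Big(1+R_\star+\frac{\Delta L}{K\epsilon}\Big)\quad\text{rounds.}$$

The proof is in Appendix C. For a guarantee in expectation, stop at this budget, check the output in one more round, and replace it by $0$ if it fails. Since $\|\nabla F(0)\|^2\le2L\Delta$, any $\delta\le\epsilon/(L\Delta)$ then gives $\mathbb E\|\nabla F\|^2\le3\epsilon$.

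The next theorem shows that only the logarithm could be removed.

**Theorem 3.2.** *Suppose a randomized $R$-round IC algorithm finds an $\epsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal F^3_{M,d}(L,\Delta,\tau,\rho)$.*

*(a) If $R_\star\ge C$ and $d\ge CR_\star^2\log(MKd)$, then $R\succeq R_\star$. When $\rho=0$, the condition on $d$ can be replaced by $K\ge C\log(Md)$.*

*(b) If $\Delta L/\epsilon\ge C$ and $d\ge C(\Delta L/\epsilon)\log(MKd)$, then $R\succeq\Delta L/(K\epsilon)$.*

Part (b) is the familiar sequential bound [17, 1], included for completeness. Part (a) is our main result, and is proved in Appendix B.

In the hard instance, all machines share the nonlinear chain. Each link poses a random question $v_t$, and opens only when given the answer $\bar Wv_t$. Here $\bar W$ is the average of matrices held by different groups of machines. No machine can answer alone, so each link costs a round. The matrices enter the objectives through bilinear terms, which have no third derivative. Before the machines can learn the matrices, we replace them, slowly enough to respect $\rho$.

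### 3.1 Machines That Differ by a Quadratic

For $\rho=0$, we can invert $R_\star$ to obtain a convergence rate. Up to logarithms, the term $\Delta\tau/R$ of CE-LGD passes through three regimes:

| Number of rounds | Optimal heterogeneity term |
|---|---|
| $R\preceq d/(MK)$ | $\Delta\tau/R$ |
| $d/(MK)\preceq R\preceq d/K$ | $\frac{\Delta\tau}{R}\sqrt{\frac d{MKR}}$ |
| $R\succeq d/K$ | $0$ |

These lower bounds hold in every dimension once $K$ is logarithmic.

The first row says that no heterogeneity assumption of order three or higher improves the dimension-free rate. In the last row, the machines can simply exchange their Hessians. In the middle row, no machine has time to read its Hessian, yet the rate improves to $R^{-3/2}$. For example, if $M=d/K=\Delta\tau/\epsilon=T$ and $K$ is large, both baselines in Table 1 take order $T$ rounds. The optimum is $T^{2/3}$, up to a logarithm.

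### 3.2 The Setting with Drifting Differences

When $\rho>0$, the three terms have separate meanings. The term $R_1$ pays for the first Hessian estimate, and $R_2$ pays for keeping it accurate. The term $\Delta\sqrt\rho/\epsilon^{3/4}$ remains even when every machine can read its Hessian in one round.

Sharing the work reduces the cost of maintaining lazy Hessians by a factor of at least $M^{1/4}$. When $\tau_\star\le\tau/\sqrt M$, the second branch of $R_2$ applies whenever $R_2$ dominates, and Theorem 3.2 shows that this exponent of $M$ is optimal.

## 4 Discussion and Open Problems

Second-order similarity can be exploited in any dimension by one working machine. Third-order similarity helps only after the machines have jointly made about $d$ oracle calls. From then on, the optimal rate depends on the computation of all of them.

Several questions remain. Our upper bound assumes exact oracles and full participation, and we do not know the stochastic rate. It loses a logarithm, stores a $d\times d$ matrix, and sends up to $K$ vectors per machine per round. The optimal rate under a limit on message size is open. For $\rho>0$, our lower bound needs $d$ to be roughly quadratic in $R_\star$. Finally, the shared part of our instance has a rapidly varying Hessian. A Lipschitz bound on $\nabla^2F$ defines a smaller class, where acceleration may give further savings.

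## A Additional Definitions and Tools

### Probability

We use the following standard facts.

- **(P1)** If $W\in\mathbb R^{n\times n}$ has independent $N(0,1/n)$ entries, then $\Pr(\|W\|>3)\le e^{-n/2}$.
- **(P2)** If $u$ is uniform on the unit sphere of a $k$-dimensional space, then $\Pr(|\langle u,\xi\rangle|\ge1)\le2e^{-k/(2\|\xi\|^2)}$. If $P$ is an orthogonal projection on that space of rank at least $3k/4$, then $\Pr(\|Pu\|^2<2/3)\le2e^{-ck}$.
- **(P3)** A $\beta$-Lipschitz function of a standard Gaussian vector has variance at most $\beta^2$. It falls $s$ below its mean with probability at most $e^{-s^2/(2\beta^2)}$.
- **(P4)** A binomial variable $X$ satisfies $\Pr(X\ge s)\le2^{-s}$ for $s\ge6\mathbb EX$.
- **(P5)** (Matrix Freedman inequality [21].) Let $Z_k$ be $d\times d$ martingale differences with $\|Z_k\|\le\beta$. Suppose $\sum_k\mathbb E_{k-1}Z_kZ_k^\top$ and $\sum_k\mathbb E_{k-1}Z_k^\top Z_k$ have norm at most $V$ almost surely. Then some partial sum has norm at least $s$ with probability at most $2d\exp\big(-\frac{s^2/2}{V+\beta s/3}\big)$.

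We also use Gaussian conditioning, as in matrix-vector lower bounds such as [19].

- **(P6)** Let $W_1,\dots,W_B$ be independent matrices as in (P1), observed through adaptively chosen products $W_i\xi$ and $W_i^\top\xi'$. Let $P_i$ and $Q_i$ project onto the orthogonal complements of the vectors $\xi$ and $\xi'$, respectively, used with $W_i$. Given the observations, each $W_i-Q_iW_iP_i$ is determined, and $(Q_iW_iP_i)_i$ has the law of $(Q_i\widetilde W_iP_i)_i$ for fresh independent copies $\widetilde W_i$.

This follows by induction. In suitable orthonormal bases, each new product reveals at most one row or column of the remaining Gaussian block.

### Smooth cutoffs

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. Fix an odd $C^\infty$ function $\psi$ with $0\le\psi'\le1$, $\psi(s)=s$ on $[-2,2]$, and $\psi'=0$ outside $[-3,3]$. Define

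$$\Gamma(s)=1-\chi(s+2),\qquad\gamma(q)=1-\chi(32\|q\|^2),\qquad\phi_r(z)=r\,\psi(\|z\|/r)\frac z{\|z\|}.$$

The gate $\gamma$ equals $1$ for $\|q\|\le1/4$ and $0$ for $\|q\|\ge1/3$. The map $\phi_r$ is $1$-Lipschitz and is the identity on the ball of radius $2r$. It satisfies

$$\|\phi_r(z)\|\le\min\{\|z\|,3r\},\qquad\|D^k\phi_r\|\le Cr^{1-k}\ \ (k\le3),\qquad D\phi_r(z)z=\beta(z)\phi_r(z), \tag{A.1}$$

where $0\le\beta(z)\le3/2$.

The next weights select the last large coordinate of a vector. They adapt the smoothed indicators of [18]; a related third-order estimate appears in [20].

**Lemma 1.** *For $y$ of any finite dimension, let $\Pi_t(y)=\chi(y_t)\,\Gamma\big(\sum_{s>t}\chi(y_s)\big)$. Then $\sum_t\Pi_t\le2$, and $\sum_t|D^k\Pi_t(y)[\xi,\dots,\xi]|\le C\|\xi\|^k$ for $k\le3$.*

*Proof.* Let $\|\xi\|=1$, $\Sigma_t=\sum_{s>t}\chi(y_s)$ and $I=\{t:\Sigma_t<1\}$. For $t\notin I$, the function $\Pi_t$ and all its derivatives vanish at $y$. The set $I$ is a final segment, so $\sum_{t\in I}\chi(y_t)\le2$. Hence

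$$\sum_{t\in I}|\chi^{(l)}(y_t)|\,|\xi_t|^l\le C\qquad(0\le l\le3).$$

For $l=1$ this uses Cauchy–Schwarz and $(\chi')^2\le C\chi$. For $l\ge2$ it uses $\sum_t|\xi_t|^l\le1$. It follows that, for $t\in I$, the first three derivatives of $\Gamma(\Sigma_t)$ along $\xi$ are bounded. Leibniz's rule and the display finish the proof. □

## B Proof of the Lower Bounds

### The instance

Fix integers $T\ge2$, $1\le w\le T$ and $2\le B\le M$. These are the length of the chain, the length of a stage, and the number of groups.

Index $t\in[T]$ belongs to stage $j(t)=\lceil t/w\rceil$, and stage $j$ begins at $t_j=(j-1)w+1$. Put $\ell=w$ if $w<T$, and $\ell=1$ if $w=T$. Let $\ell_t=\ell$ when $t$ begins a stage, and $\ell_t=1$ otherwise. Then $\sum_t\ell_t\le3T$.

Let $n=\lfloor d/3\rfloor$ and write $x=(z,p,q)\in(\mathbb R^n)^3$, ignoring any remaining coordinates. Draw the following independently:

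- a uniform orthonormal frame $U=(u_1,\dots,u_T)$ in $\mathbb R^n$;
- uniform unit vectors $v_1,\dots,v_{T-1}$, the *questions*;
- matrices $W_{j,i}$ as in (P1), for every stage $j$ and group $i\in[B]$.

Set $\bar W_j=B^{-1/2}\sum_iW_{j,i}$, and define the *answers* $a_t=\bar W_{j(t)}v_t$. Let $\mathcal G$ be the event that all $W_{j,i}$ and $\bar W_j$ have norm at most $3$.

For $y\in\mathbb R^T$, the current link and stage are selected by

$$\pi_t(y)=\Pi_t\big((y_s/\ell_s)_s\big),\qquad\theta_j(y)=\Pi_j\big((y_{t_k}/\ell)_k\big).$$

Define $\Phi_t$ by $\Phi_t(0)=0$ and

$$-\Phi_t'(s)=\chi(1-s)+\chi(1+s)\big(1-\chi(s/\ell_t-1)\big).$$

Thus $-1\le\Phi_t'\le0$. The derivative equals $-1$ on $(-\infty,-2]\cup[2,3\ell_t]$ and vanishes on $[-1,1]\cup[4\ell_t,\infty)$. Both $\Phi_t(s)$ and $s\Phi_t'(s)$ are at least $-4\ell_t$.

Let $A=10^4$. Choose $\kappa\in(0,1/10]$ with $6\kappa\sup\|\nabla\gamma\|\le1/20$. The numerical constant $\Lambda\ge2$ is fixed in Lemma 3. The shared part of the objectives is

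$$f(y,p,q)=\Lambda\sum_{t\le T}\Phi_t(y_t)-\kappa\psi(y_1)-\sum_{t<T}\pi_t(y)G_t+\frac A2\|p\|^2+\frac12\|q\|^2,$$

$$G_t=A\langle v_t,\phi_{10}(p)\rangle+\kappa\gamma(q-a_t)\psi(y_{t+1})+\kappa\psi(y_{t_{j(t)}}).$$

The first term of $G_t$ places the question in $p$. The second advances the chain when $q$ holds the answer. The third keeps the current stage active. The private part of group $i$ is

$$h_i(y,p,q)=\begin{cases}\langle q,W_{1,i}p\rangle,&w=T,\\[2pt] \sum_j\theta_j(y)\langle\phi_{10w}(q),W_{j,i}\phi_{10w}(p)\rangle,&w<T.\end{cases}$$

Put $\lfloor M/B\rfloor$ machines in each group, and let $i(m)$ be the group of machine $m$. Leftover machines have $i(m)=0$ and $h_0=0$. Using the random rotation and soft projection of [17], set

$$F_m(x)=\frac\mu2\|z\|^2+f(y,p,q)-\alpha\,h_{i(m)}(y,p,q),\qquad y=U^\top\phi_r(z), \tag{B.1}$$

where

$$\mu=\frac\kappa{8\ell},\qquad r=20\sqrt{\Lambda T\ell/\kappa},\qquad\alpha=\frac M{\lfloor M/B\rfloor\sqrt B}\le2\sqrt B.$$

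The average $F$ has $\bar h$ in place of $\alpha h_{i(m)}$, where $\bar h$ is defined like $h_i$ using the matrices $\bar W_j$.

### Properties of the instance

**Lemma 2.** *On $\mathcal G$, we have $F(0)-\inf F\le CT$ and $\|\nabla^2F_m\|,\|D_m\|\le C\sqrt B$. Each $D_m$ is constant if $w=T$, and is $(C\sqrt B/w)$-Lipschitz otherwise.*

*Proof.* We have $F(0)=0$ and $|\bar h|\le6\|p\|\|q\|\le\frac A2\|p\|^2+\frac12\|q\|^2$. The remaining terms sum to at least $-12\Lambda T-C$. This proves the first claim.

By polarization, it suffices to bound derivatives along a single direction. The $G_t$ and their first two derivatives are uniformly bounded. Lemma 1 therefore gives $\|\nabla^2f\|\le C$ and $\|\nabla_yf\|\le C\sqrt T$. Since $r\ge\sqrt T$, (A.1) shows that the Hessian remains bounded after substituting $y=U^\top\phi_r(z)$.

If $w=T$, the functions $h_i$ and $\bar h$ are quadratics with Hessian norm at most $3$. If $w<T$, Lemma 1 bounds the summed $k$-th derivatives of the $\theta_j$ by $Cw^{-k}$. Each clipped bilinear term has $k$-th derivative at most $Cw^{2-k}$. Hence $\|D^kh_i\|,\|D^k\bar h\|\le Cw^{2-k}$ for $k\le3$. Since $r\ge w$, these bounds survive the substitution. Finally, $F_m-F=\bar h-\alpha h_{i(m)}$. □

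**Lemma 3.** *On $\mathcal G$, every $x$ with $y_T<1$ satisfies $\|\nabla F(x)\|>\kappa/2$.*

*Proof.* Suppose that $y_T<1$ and $\|\nabla F(x)\|\le\kappa/2$.

*Step 1: $p$ and $q$ are bounded.* The gates contribute at most $1/20$ to $\|\nabla_qF\|$. The gradients in $q$ and $p$ thus give

$$\|q\|\le6\|p\|+\tfrac1{10},\qquad A\|p\|\le2A+6\|q\|+\tfrac1{10}.$$

So $\|p\|\le3$ and $\|q\|\le19$. All soft projections of $p$ and $q$ are the identity near $x$.

*Step 2: $z$ is bounded.* Write

$$g_t:=\partial_{y_t}(f-\bar h)=\Lambda\Phi_t'(y_t)+e_t.$$

By Lemma 1 and Step 1, $|e_t|\le C_1$ for a numerical constant $C_1$ independent of $\Lambda$. Also, $e_t=0$ when $|y_t|>3\ell_t$. Fix $\Lambda=C_1+2$. Then $y_tg_t\ge-7\Lambda\ell_t$, and (A.1) gives

$$\frac\kappa2\|z\|\ge\langle z,\nabla_zF\rangle=\mu\|z\|^2+\beta(z)\sum_ty_tg_t\ge\mu\|z\|^2-32\Lambda T.$$

Hence $\|z\|\le4\ell+16\sqrt{\Lambda T\ell/\kappa}\le r$. So $\phi_r$ is the identity near $z$, and

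$$|\mu y_t+g_t|=|\langle u_t,\nabla_zF\rangle|\le\kappa/2\qquad\text{for every }t. \tag{B.2}$$

*Step 3: every coordinate is on or off.* If $y_t\le-2$ or $2\le y_t\le3\ell_t$, then $\mu y_t+g_t\le1-\Lambda+C_1=-1$, contradicting (B.2). So each coordinate is either *off*, with $|y_t|<2$, or *on*, with $y_t>3\ell_t$.

All $\pi_t$ and $\theta_j$ are therefore locally constant, and every contribution to every $g_s$ is nonpositive. If $f$ contains $-\kappa\psi(y_s)$ with weight one at $x$, then $s$ must be on. Otherwise $\mu y_s+g_s\le2\mu-\kappa\le-3\kappa/4$, contradicting (B.2).

*Step 4: the chain cannot stop.* By Step 3, coordinate $1$ is on. Let $t$ be the last coordinate that is on, so $t<T$, and let $j=j(t)$. Then $\pi_t=1$ and all other $\pi_s$ vanish. The third term of $G_t$ forces $t_j$ to be on. Thus $\theta_j=1$, the other stage weights vanish, and $\bar h=\langle q,\bar W_jp\rangle$ near $x$.

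Now $\nabla_pF=A(p-v_t)-\bar W_j^\top q$, which gives $\|p-v_t\|\le58/A$. The gradient in $q$ gives $\|q-\bar W_jp\|\le1/10$. Hence

$$\|q-a_t\|\le\tfrac1{10}+\tfrac{174}A<\tfrac14.$$

So $\gamma(q-a_t)=1$, and Step 3 forces $t+1$ to be on. This is a contradiction. □

**Lemma 4.** *Suppose $w-1\le\nu B/50$ and $d\ge CT\ell\log(MKT)$. Run any IC algorithm on (B.1) for at most $T-1$ rounds. With probability at least $0.9$, the event $\mathcal G$ holds and the output has $y_T<1$.*

*Proof.* Fix the algorithm's seed. The condition on $d$ ensures $n\ge d/4$ and $n\ge2T$.

Let $F_m^{(t)}$ be $F_m$ with $u_s$ replaced by $0$ for all $s>t$. Since $\psi(0)=0$, this function depends only on $u_{\le t}$, $v_{\le t}$, $a_{<t}$, and the matrices $W_{j,i(m)}$ with $j\le j(t)$. It agrees with $F_m$ near any point satisfying

$$|\langle u_s,\phi_r(z)\rangle|<1\ \text{ for all }s>t,\qquad\|q-a_t\|>1/3. \tag{B.3}$$

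Consider the *reference run*, in which round $t$ is answered using the functions $F_m^{(t)}$. If all its calls satisfy (B.3), then by induction it coincides with the real run. We bound the probability of a violation in the reference run.

*Future directions.* A call in round $t$ is determined by $u_{\le t}$, the questions and the matrices. Given these, each $u_s$ with $s>t$ is uniform on the unit sphere orthogonal to $u_{\le t}$. By (P2) and $\|\phi_r\|\le3r$, the first condition in (B.3) fails with probability at most $2Te^{-cn/(T\ell)}$. The same argument bounds the probability that the output has $y_T\ge1$.

*The current answer.* Fix a call by machine $m$ in round $t$, and let $j=j(t)$. An oracle answer for a machine in group $i$ can be computed from two products with $W_{j,i}$, two with its transpose, the earlier vectors $a_s$, and data not involving stage $j$'s matrices. Rounds before $t_j$ do not involve these matrices at all.

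Condition on $U$, on $v_{<t}$, and on the matrices of all other stages. Condition also on the products needed to simulate rounds $t_j,\dots,t-1$, including $W_{j,i}v_s$ for every $i$ and $t_j\le s<t$. On each side of $W_{j,i}$, the number of products is at most

$$(w-1)(2KM/B+1)\le3d/50\le n/4.$$

So (P6) applies, with projections $P_i,Q_i$ of rank at least $3n/4$.

The question $v_t$ is independent of this information and of the matrices. By (P2), except with probability $2Be^{-cn}$, we have $\|P_iv_t\|^2\ge2/3$ for all $i$.

Now condition further on such a $v_t$ and on the whole matrix $W_{j,i(m)}$, if machine $m$ has one. This determines all calls of machine $m$ in round $t$. The answer $a_t$ is still Gaussian, with covariance

$$\Sigma=\frac1{Bn}\sum_{i\ne i(m)}\|P_iv_t\|^2Q_i,\qquad\|\Sigma\|\le\frac1n,\qquad\operatorname{tr}\Sigma\ge\frac12\cdot\frac23\cdot\frac34=\frac14.$$

Thus $\|q-a_t\|$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, with second moment at least $1/4$. By (P3), its mean is at least $\sqrt{1/4-1/n}$, and it is at most $1/3$ with probability at most $e^{-cn}$.

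There are at most $MKT$ calls, and (P1) gives $\Pr(\mathcal G^c)\le T(B+1)e^{-n/2}$. Under the condition on $d$, all these failure probabilities sum to at most $0.1$. □

### Proof of Theorem 3.2

For $\lambda>0$, replace $F_m(x)$ by $\lambda\sigma^2F_m(x/\sigma)$, where $\sigma=2\sqrt\epsilon/(\kappa\lambda)$. By Lemma 3, points with $y_T<1$ now have squared gradient norm greater than $\epsilon$. By Lemma 2, there is a numerical $C_0\ge1$ such that, on $\mathcal G$, the rescaled problem lies in our class whenever

$$T\le\frac{\Delta\lambda}{C_0\epsilon},\qquad C_0\lambda\sqrt B\le\frac\tau2,\qquad\Big(w=T\ \text{ or }\ \frac{C_0\lambda^2\sqrt B}{w\sqrt\epsilon}\le\rho\Big). \tag{B.4}$$

The middle condition also ensures $L$-smoothness, because $\tau/2\le L$.

**Part (a).** Choose $k\in\{1,2,3\}$ with $\tau_\star\le\lambda_k$. Let $\lambda=c_1\tau_\star$ for a small numerical $c_1$, and let $T=\lfloor\Delta\lambda/(C_0\epsilon)\rfloor$. Since $R_\star\ge C$, we have $2\le T\le R_\star$ and $T\succeq R_\star$.

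If $k=3$, take $B=2$ and $w=1$. Then (B.4) follows from $\tau_\star\le\tau$ and $\tau_\star^2\le\rho\sqrt\epsilon$.

If $k\in\{1,2\}$, let $s=s(\tau_\star)\ge1$ and take

$$B=\max\{2,\lceil s^2\rceil\},\qquad w=\min\{T,1+\lfloor\nu B/50\rfloor\}.$$

Then $s^2\le B\le\min\{M,2s^2\}$, so $\lambda\sqrt B\le\sqrt2c_1\tau$. This gives the middle condition in (B.4). For the last condition, use (3.1) with the inequalities reversed.

- If $k=1$, then $T\le c_1\nu s^2\le\nu B/50$, so $w=T$.
- If $k=2$ and $w<T$, then $w\ge\nu B/50$ and $\lambda^2\le c_1^2\nu\rho\sqrt{\epsilon B}$. Hence $C_0\lambda^2\sqrt B/(w\sqrt\epsilon)\le50C_0c_1^2\rho\le\rho$.

In every case $w-1\le\nu B/50$. The dimension condition of Lemma 4 follows from $T\ell\le R_\star^2$ and $T\le d$. When $\rho=0$, we necessarily have $k=1$, so $\ell=1$ and $T\le d/K$. In that case the dimension condition already follows from $K\ge C\log(Md)$.

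By Lemma 4 and averaging, every algorithm with $R<T$ fails with probability at least $0.9$ on some fixed problem in the class. Therefore $R\ge T\succeq R_\star$.

**Part (b).** Take $w=T$, $B=2$ and $\lambda=c_1L$, with $T=\lfloor\Delta\lambda/(C_0\epsilon)\rfloor$, and set all matrices to zero. The machines are then identical and $L$-smooth, and Lemmas 2 and 3 still apply.

Suppose $KR<T$, and number each machine's call slots $1,\dots,KR$. In the reference run, answer slot $t$ using $F_m^{(t)}$. The call in slot $t$ depends only on $u_{<t}$ and the questions. Its answer is correct if $|y_s|<1$ for all $s\ge t$, since then $\pi_s=0$ nearby for those $s$. By (P2) and a union bound, with probability at least $0.9$ this holds for every call and the output has $y_T<1$. Hence a successful algorithm needs $KR\ge T\succeq\Delta L/\epsilon$. □

## C Proof of Theorem 3.1

Every iteration travels a distance of at most $Q\eta=\sqrt\epsilon/(8\lambda)$. We first treat the case $\lambda<\tau$. Then $\lambda\ge\max\{\lambda_1,\lambda_2,\lambda_3\}$, so $P\ge1$, and also $S\le2s(\lambda)$. By the choice of $P$, every point $x'$ visited while $\bar x$ is the anchor, including the next anchor, satisfies

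$$\rho\|x'-\bar x\|\le\lambda. \tag{C.1}$$

This holds whatever the sketches return.

**Accuracy of the Hessian estimate.** Let the $A_m$ be symmetric with average $\bar A$, and suppose $\|A_m-\bar A\|\le a$. For $b<M$,

$$\mathrm{Sk}_b(A_m)-\bar A=\sum_{k,l}Z_{kl},\qquad Z_{kl}=\frac1b(A_{m(k,l)}-\bar A)e_ke_k^\top.$$

The $Z_{kl}$ are independent and centered, with norm at most $a/b$. Moreover,

$$\sum_{k,l}\mathbb EZ_{kl}Z_{kl}^\top=\frac1b\mathbb E_m(A_m-\bar A)^2,\qquad
\sum_{k,l}\mathbb EZ_{kl}^\top Z_{kl}=\frac1b\sum_k\mathbb E_m\|(A_m-\bar A)e_k\|^2e_ke_k^\top.$$

Both matrices have norm at most $a^2/b$. Exact sketches contribute no error.

Call a sketch of size $b_0$, together with the at most $S-1$ updates that follow it, an *epoch*. Within an epoch, $H-\nabla^2F(\bar x)$ is a partial sum of these martingale differences. The first sketch has $a=\tau$. If it is not exact, then $S^2<M$ and so $\tau\le\lambda S$. Each update has $a=\lambda$ by (C.1). Thus (P5) applies with

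$$\beta=\frac\lambda{5\iota},\qquad V=\frac{\lambda^2S^2}{b_0}+\frac{S\lambda^2}{b_1}=\frac{2\lambda^2}{5\iota}.$$

There are at most $N$ epochs. Except with probability $2dNe^{-\iota}$, we therefore have

$$\|H-\nabla^2F(\bar x)\|\le\lambda\qquad\text{throughout the run.} \tag{C.2}$$

**Descent.** The error of the local gradient estimate is

$$g-\nabla F(y)=\Big[H-\nabla^2F(\bar x)+\int_0^1\big(D_1(x_i+t(y-x_i))-D_1(\bar x)\big)\,dt\Big](y-x_i).$$

By (C.1) and (C.2), its norm is at most $2\lambda\|y-x_i\|\le\sqrt\epsilon/4$. In the case $\lambda\ge\tau$, the error is at most $\tau\|y-x_i\|$, so the same bound holds without any sketches.

A point returned in Step 3 is therefore $\epsilon$-stationary. If the algorithm does not return, then $\langle\nabla F(y),g/\|g\|\rangle\ge\sqrt\epsilon/2$. Since $L\eta\le\sqrt\epsilon/8$, smoothness gives

$$F(y-\eta g/\|g\|)\le F(y)-\tfrac12\eta\sqrt\epsilon+\tfrac12L\eta^2\le F(y)-\tfrac7{16}\eta\sqrt\epsilon.$$

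Each completed iteration thus decreases $F$ by at least $7\epsilon/(128\lambda)\ge\epsilon/(20\lambda)$. Completing all $N$ iterations would decrease $F$ by more than $\Delta$, so the algorithm returns in Step 3.

**Number of rounds.** A local step uses at most two calls, and $Q\le K$. Steps 2–4 therefore take at most three rounds per iteration. This finishes the case $\lambda\ge\tau$.

For $\lambda<\tau$, the number of sketches is at most

$$J=\lceil N/P\rceil\le\min\{N,\ 1+N\rho\sqrt\epsilon/\lambda^2\}.$$

By (P4), except with probability $MNe^{-\iota}$, every sketch of size $b$ assigns at most $6bd/M+2\iota$ columns to each machine. Each column needs at most two calls, so the sketch takes $O(\nu b+\iota)$ rounds. At most $\lceil J/S\rceil$ sketches have size $b_0$. The total cost of the sketches is at most a constant times

$$\iota J+\nu\iota\big(S^2\lceil J/S\rceil+SJ\big)\ \preceq\ \iota\Big(N+\nu S^2+N\frac{\nu S\rho\sqrt\epsilon}{\lambda^2}\Big)\ \preceq\ \iota N,$$

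where the last step uses (3.1) and $S\le2s(\lambda)$.

The total failure probability is at most $(2d+M)Ne^{-\iota}\le\delta$. Finally, $N\preceq1+R_\star+\Delta L/(K\epsilon)$. □
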